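# Regular Model Checking with $b$ Clauses: Tight Bounds on Automata Size and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esparza, Raskin and Welzel-Mohr overapproximate the reachable configurations of a length-preserving regular transition system by a set $\mathit{IndInv}_b$, defined through inductive CNF formulas with at most $b$ clauses. They prove that this set is regular, and that for fixed $b$ one can check in EXPSPACE whether it avoids a regular set of unsafe configurations. Their automaton is triple exponential in $b$.

We determine the true dependence on $b$. Consider transducers with $n$ states and initial automata of bounded size. For all $b\ge2$ and all $n$ above an absolute constant, the worst-case size of a smallest nondeterministic automaton for $\mathit{IndInv}_b$ is $2^{2^{\Theta(n\sqrt b\,2^b)}}$. For $b\ge3$, deterministic automata need one exponential more. The safety check is 2EXPSPACE-complete if $b$ is given in unary, and 3EXPSPACE-complete if $b$ is given in binary. Each of these two lower bounds holds for a fixed system over a binary alphabet, even when $b+1$ clauses are known to suffice. The same construction gives EXPSPACE-completeness for every fixed $b\ge2$, as the three authors conjectured.

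## 1. Introduction

Regular model checking [BJNT00] deals with systems whose configurations are words. A finite automaton describes the initial configurations, a transducer describes the steps, and one asks whether a regular set of unsafe configurations can be reached. In this paper all transducers are length-preserving. The question is undecidable even then, so one looks for computable overapproximations of the reachable set.

Esparza, Raskin and Welzel-Mohr [ERW25] introduced a decreasing sequence of such overapproximations. A configuration belongs to the $b$-th one, $\mathit{IndInv}_b$, if there is an initial configuration from which no inductive CNF formula with at most $b$ clauses separates it. Their main theorem states that $\mathit{IndInv}_b$ is regular. For a transducer with $n$ states, their construction yields an automaton with $2^{2^{O(n4^b)}}$ states, times the size of the initial automaton. Hence, for fixed $b$, one can decide in EXPSPACE whether $\mathit{IndInv}_b$ avoids the unsafe set. They show that this problem is PSPACE-complete for $b=1$, and conjecture that it is EXPSPACE-complete for $b\ge2$.

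The bound $b$ is the parameter that a user raises when a proof attempt fails, and the construction is triple exponential in it. We show that this is unavoidable, and find the exact rate of growth.

Our first contribution concerns the size of the automata. We lower the top exponent from $O(n4^b)$ to $O(n\sqrt b\,2^b)$ (Theorem 3.2). We then prove a matching lower bound for nondeterministic automata, for all $b\ge2$ and all $n$ above an absolute constant (Theorem 5.2). It holds for systems over $\{0,1\}$ with initial configurations $1^*$, and one system serves for all $b$. With an initial automaton of constant size and $b\ge3$, deterministic automata need a further exponential (Theorem 5.3).

Our second contribution is the complexity of the safety check (Theorem 6.3).

| The bound $b$ is | Upper bound from the construction of [ERW25] | This paper |
|---|---|---|
| given in binary | 3EXPSPACE | 3EXPSPACE-complete, even for a fixed system |
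| given in unary | 2EXPSPACE | 2EXPSPACE-complete, even for a fixed system |
| fixed, $b\ge2$ | EXPSPACE | EXPSPACE-complete |

The problem stays this hard if the least sufficient number of clauses is promised to be $b$ or $b+1$ (Corollary 6.4).

All lower bounds come from one construction. The configurations violating a formula with $b$ clauses form a union of $b$ boxes. Our systems have $b$ special configurations that must lie in this union and cannot share a box, so no box is spare. Other configurations must then be distributed over the same boxes. One family of them forces the formula to choose a set of positions. A second family compares two distant factors of length $b$, which the transducer cannot do with its own states.

**Related work.** The approach of [ERW25] is developed further in [Wel24]. The closest later result is due to Czerner, Esparza, Krasotin and Welzel-Mohr [CEKW24]. They prove EXPSPACE-completeness for regular abstraction frameworks, in which a deterministic transducer that interprets the formulas is part of the input. Their reduction chooses its own interpreter, and so does not give a lower bound for CNF formulas. Esparza and Krasotin [EK25] extend that result to liveness properties. We know of no earlier lower bound that grows with $b$.

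Two of our ideas have precursors in [ERW25]. Reasoning backwards about the letters that a clause omits underlies their treatment of $b=1$. Using up one clause per configuration appears in their example separating $\mathit{IndInv}_b$ from $\mathit{IndInv}_{b+1}$. We also use three standard tools: downward-closed families as states, in the spirit of antichain algorithms [DDHR06], fooling sets [Bir92], and nested counters [Sto74].

**Structure of the paper.** Section 2 fixes notation, and Section 3 proves the upper bounds. Section 4 contains the central construction. Section 5 applies it to the size of automata, and Section 6 to the complexity of the safety check. Section 7 lists open questions.

## 2. Preliminaries

We write $[k]=\{0,\dots,k-1\}$ and number the positions of a word from $0$. We put

$$\beta(b)=b\binom{b}{\lfloor b/2\rfloor}=\Theta(\sqrt b\,2^b).$$

The class $k$EXPSPACE is given by space bounds that are towers of $k$ twos with a polynomial on top. Hardness refers to polynomial-time many-one reductions.

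**Regular transition systems.** A *regular transition system* (RTS) is a triple $\mathcal R=(\Sigma,\mathcal I,\mathcal T)$. Here $\mathcal I$ is a nondeterministic finite automaton (NFA) over $\Sigma$, and the *transducer* $\mathcal T$ is an NFA over $\Sigma\times\Sigma$. Words over $\Sigma$ are *configurations*, and those accepted by $\mathcal I$ are *initial*. We write $v\leadsto v'$ if $|v|=|v'|$ and $\mathcal T$ accepts the word of pairs formed by $v$ and $v'$.

**Bounded invariants.** Fix a length $\ell$. A *clause* is a disjunction of atoms "position $j$ carries the letter $a$". A *$b$-formula* is a conjunction of at most $b$ clauses. It is *inductive* if, whenever $v\in\Sigma^\ell$ satisfies it and $v\leadsto v'$, so does $v'$.

For $u,w\in\Sigma^\ell$ we write $u\leadsto_b^*w$ if $w$ satisfies all inductive $b$-formulas that $u$ satisfies. As in [ERW25],

$$\mathit{IndInv}_b=\{w\mid u\leadsto_b^*w\text{ for some initial }u\text{ with }|u|=|w|\}.$$

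These sets decrease with $b$ and contain all reachable configurations. The *safety check* is the following problem: given $\mathcal R$, an NFA $\mathcal U$ and $b\ge1$, decide whether $\mathit{IndInv}_b\cap L(\mathcal U)=\emptyset$.

**Boxes and barriers.** A *box* is a set $B=B[0]\times\dots\times B[\ell-1]$ with $B[j]\subseteq\Sigma$. A set $X\subseteq\Sigma^\ell$ is *backward closed* if $v\leadsto v'$ and $v'\in X$ imply $v\in X$. A *$b$-barrier* for $(u,w)$ is a backward closed union of $b$ boxes that contains $w$ but not $u$. The boxes may be empty or equal.

**Lemma 2.1.** For $b\ge1$, we have $u\leadsto_b^*w$ iff $(u,w)$ has no $b$-barrier.

*Proof.* The words violating a clause form a box, in which $B[j]$ consists of the letters that the clause does not mention at position $j$. Every box arises in this way. A formula is inductive iff the set of words violating it is backward closed. ∎

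Over $\{0,1\}$, a box that contains $v$ and $v'$ also contains their bitwise disjunction $v\vee v'$. We use this repeatedly.

## 3. Smaller automata for $\mathit{IndInv}_b$

Fix an RTS whose automata $\mathcal I$ and $\mathcal T$ have $n_I$ and $n$ states. We encode a tuple of boxes $(B_0,\dots,B_{b-1})$ as a word over $(2^\Sigma)^b$.

We need Hansel's theorem [Han66]: there are at most $3^{\binom b{\lfloor b/2\rfloor}}$ monotone Boolean functions of $b$ variables. The same bound therefore holds for downward-closed families of subsets of $[b]$.

**Lemma 3.1.** Let $b\ge1$. The tuples of $b$ boxes whose union is backward closed are recognized by a deterministic finite automaton (DFA) with at most $3^{n\beta(b)}$ states.

*Proof.* Let $B_i^j$ be the product of the first $j$ components of $B_i$. After $j$ letters, the DFA stores a family $F_j(q,i)$ for each state $q$ of $\mathcal T$ and each $i\in[b]$. A set $J\subseteq[b]$ belongs to $F_j(q,i)$ iff there are $v,v'\in\Sigma^j$ such that

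- $\mathcal T$ can reach $q$ from an initial state by reading $(v,v')$,
- $v'\in B_i^j$, and
- $v\notin B_k^j$ for all $k\in J$.

Each of these $nb$ families is downward closed, which gives the bound on the number of states.

The family $F_0(q,i)$ is $\{\emptyset\}$ if $q$ is initial, and empty otherwise. Further, $J\in F_{j+1}(q',i)$ iff $\mathcal T$ has a transition from $q$ to $q'$ labelled $(a,a')$ such that

$$a'\in B_i[j]\qquad\text{and}\qquad\{k\in J\mid a\in B_k[j]\}\in F_j(q,i).$$

So the next state depends only on the current state and letter. The union fails to be backward closed iff $[b]\in F_\ell(q,i)$ for some $i$ and some final state $q$. The DFA accepts in all other cases. ∎

**Theorem 3.2.** For every $b\ge2$, the set $\mathit{IndInv}_b$ is recognized by an NFA with at most
$$n_I\cdot2^{2^{3n\beta(b)}}$$
states. If $L(\mathcal I)=1^*$ for a letter $1\in\Sigma$, it is recognized by a DFA with at most $2^{2^{3n\beta(b)}}$ states.

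*Proof.* A nondeterministic transducer recognizes the pairs $(u,w)$ that have a $b$-barrier. It guesses the boxes and runs the DFA of Lemma 3.1 on them. It also records which boxes $u$ has left so far, and which boxes $w$ has left. This takes at most $D=4^b\,3^{n\beta(b)}$ states. For $b\ge2$ we have $2b\le\beta(b)$, and so $D\le6^{n\beta(b)}\le2^{3n\beta(b)}$.

By Lemma 2.1, determinizing and complementing gives a deterministic transducer for $\leadsto_b^*$ with at most $2^D$ states. The NFA guesses $u$ and runs this transducer together with $\mathcal I$. If $L(\mathcal I)=1^*$, there is nothing to guess. ∎

**Corollary 3.3.** The safety check can be decided in space $2^{O(n\beta(b))}$ times a polynomial in the input size. It is in EXPSPACE for fixed $b$, in 2EXPSPACE for unary $b$, and in 3EXPSPACE for binary $b$.

*Proof.* The transducer with $D$ states exists for all $b\ge1$. To find an element of $\mathit{IndInv}_b\cap L(\mathcal U)$, guess $u$ and $w$ letter by letter. Store a state of $\mathcal I$, a state of $\mathcal U$, and a set of states of that transducer. The set is updated by enumerating the letters of $(2^\Sigma)^b$, each of which takes $b|\Sigma|$ bits. Savitch's theorem makes the procedure deterministic. ∎

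**Remark 3.4.** In [ERW25], $\mathit{IndInv}_b$ is also described informally as the intersection of all inductive $b$-invariants. This amounts to using barriers that avoid all initial configurations at once. The two readings coincide if there is one initial configuration of each length.

For the second reading, drop $u$ from the proof of Theorem 3.2. Record instead, for each box, the states of $\mathcal I$ reachable by prefixes of its words. This gives a DFA with at most $2^{2^{3n\beta(b)+bn_I}}$ states, and the same three complexity bounds. Apart from Theorem 5.3, all our lower bounds use $L(\mathcal I)=1^*$, and so hold for both readings.

## 4. Simulating checkers with $b$ clauses

We introduce a device called a checker, and show that $\mathit{IndInv}_b$ can express whatever a checker can. The later sections then only have to program checkers.

### 4.1. Checkers

Let $b\ge2$, and let $x$ be a word whose length $\ell$ is a positive multiple of $b$. We cut $x$ into *blocks* of length $b$. The *colour* of position $j$ is $j\bmod b$, and $P_i$ denotes the set of positions of colour $i$. In particular, $P_0$ is the set of first positions of blocks. A set of positions is *colourful* if it meets every $P_i$.

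**Definition 4.1.** A *checker* over an alphabet $\Gamma$ is an NFA $\mathcal A$ over $\Gamma\times\{0,1\}^4$. We view its inputs as tuples $(x,S,Y,P,Z)$, consisting of a word $x$ and four sets of positions. The language $L_b(\mathcal A)$ consists of the words $x\in(\Gamma^b)^+$ with the following property:

> for every set $Y$ of positions, there are $i\in[b]$ and a colourful set $Z$ such that $\mathcal A$ accepts $(x,P_0,Y,P_i,Z)$.

A checker does not know $b$, but it sees the block boundaries in $S=P_0$. It can use $Z$ to compare blocks. Given two blocks over $\{0,1\}$, their *comparison set* consists of the positions of the $1$s in the first block and of the $0$s in the second.

**Lemma 4.2.** If two blocks each contain exactly $\lfloor b/2\rfloor$ ones, then their comparison set is colourful iff the blocks carry the same word.

*Proof.* Let $J$ and $J'$ be the sets of colours of the $1$s in the two blocks. The comparison set has the colours $J\cup([b]\setminus J')$. This is $[b]$ iff $J'\subseteq J$, and hence iff $J'=J$. ∎

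For instance, the comparison set of $1100$ and $1010$ misses colour $2$.

### 4.2. Description of the RTS

Fix a checker $\mathcal A$. After adding letters on which $\mathcal A$ has no transitions, we may assume $\Gamma=\{0,1\}^g$. Put $r=g+10$. We define an RTS $\mathcal R_{\mathcal A}$ over $\{0,1\}$ with initial configurations $1^*$. It does not depend on $b$.

**Configurations.** Only words of length $r\ell$ with $\ell\ge1$ take part in transitions. We read such a word as $r$ interleaved *tracks*, each a subset of $[\ell]$. Bit $rj+t$ says whether $j$ belongs to track $t$. The tracks are:

- the *data* $d=(x,S,K)$, where $x\in\Gamma^\ell$ occupies $g$ tracks;
- the *control* $\kappa=(C,C',P,P')$;
- two *answer* tracks $Y_0,Y_1$, a *question* track $Q$, and a *test* track $Z$.

Since every bit is a separate letter, a box can constrain the tracks independently. We write a configuration as $\langle\kappa,Y_0,Y_1,Q,Z\rangle$, leaving the data implicit.

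The tracks $K$ and $C$ are read as binary numbers, least significant bit first. A bar denotes complement in $[\ell]$. For $i<2^\ell$, let $\kappa(i,P)$ be the control $(C,\overline C,P,\overline P)$ in which $C$ represents $i$. Let $\kappa_\emptyset$ be the control with four empty tracks. We also put

$$P+k=\{j+k\mid j\in P\}\cap[\ell],\qquad\mathrm{End}(S)=\{j\in[\ell]\mid j+1\in S\cup\{\ell\}\}.$$

A configuration is *faulty* if $C\cap C'\ne\emptyset$ or $P\cap Z\ne\emptyset$. Note that $1^{r\ell}$ is faulty.

**Transitions.** We list the transitions backwards, as *rules*: $v\Rightarrow v'$ means $v'\leadsto v$. So a set is backward closed iff it is closed under the rules. All rules except Fail preserve the data.

- **Step.** If $i<K$, then
$$\langle\kappa(i,P),Y_0,Y_1,\emptyset,\emptyset\rangle\Rightarrow\langle\kappa(i+1,P+1),Y_0,Y_1,\emptyset,\emptyset\rangle.$$
- **Reset.**
$$\langle\kappa(i,P),Y_0,Y_1,\emptyset,\emptyset\rangle\Rightarrow\langle\kappa(0,S),Y_0,Y_1,\emptyset,\emptyset\rangle.$$
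- **Ask.** For every $j\in[\ell]$,
$$\langle\kappa(K,\mathrm{End}(S)),\emptyset,\emptyset,\emptyset,\emptyset\rangle\Rightarrow\langle\kappa_\emptyset,\emptyset,\emptyset,\{j\},\emptyset\rangle.$$
- **Answer.** For every $j\in[\ell]$,
$$\langle\kappa(i,P),\emptyset,\emptyset,\{j\},\emptyset\rangle\Rightarrow\begin{cases}\langle\kappa(i,P),\{j\},\emptyset,\emptyset,\emptyset\rangle&\text{if }i=0,\\ \langle\kappa(i,P),\emptyset,\{j\},\emptyset,\emptyset\rangle&\text{if }i>0.\end{cases}$$
- **Test.** If $\mathcal A$ accepts $(x,S,Y,P,Z)$, then
$$\langle\kappa(i,P),\overline Y,Y,\emptyset,\emptyset\rangle\Rightarrow\langle\kappa_\emptyset,\emptyset,\emptyset,\emptyset,Z\rangle.$$
- **Fail.** If $v$ is faulty, then $v\Rightarrow1^{r\ell}$.

Consider first a transducer that reads $r$ bits of both words at a time. It recognizes Test by running $\mathcal A$. The other rules need only binary increment, comparison, shifts by one position and similar conditions, so they take a constant number of states. Reading the bits one at a time multiplies the number of states by a constant depending on $r$. Hence, for fixed $\Gamma$, the transducer of $\mathcal R_{\mathcal A}$ has size linear in the number of states of $\mathcal A$, and can be built in polynomial time.

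### 4.3. Characterizing $\mathit{IndInv}_b$

Fix $b\ge2$, a word $x\in\Gamma^\ell$ with $b\le2^\ell$, and a set $S\subseteq[\ell]$ with $0\in S$. Unless stated otherwise, configurations in this subsection have data $(x,S,b-1)$. The *anchors* are

$$a_i=\langle\kappa(i,S+i),\emptyset,\emptyset,\emptyset,\emptyset\rangle\qquad(i\in[b]).$$

We call $w(x,S,b):=a_0$ a *target for $b$*. It is *well-formed* if $b$ divides $\ell$ and $S=P_0$. In that case $S+i=P_i$ for all $i\in[b]$.

By a barrier we now mean a barrier for $(1^{r\ell},a_0)$. By Lemma 2.1, $a_0\in\mathit{IndInv}_k$ iff there is no $k$-barrier.

**Lemma 4.3.** Every barrier $X$ contains all anchors and no faulty configuration. No box of $X$ contains two configurations with controls $\kappa(i,\cdot)$ and $\kappa(i',\cdot)$ for $i\ne i'$. In particular, there is no $(b-1)$-barrier.

*Proof.* The first sentence follows from Step and Fail. If $i\ne i'$, some position lies in the track $C$ of one configuration and in the track $C'$ of the other. Their disjunction is then faulty, so they cannot share a box. Hence the $b$ anchors lie in $b$ different boxes. ∎

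**Lemma 4.4.** There is a $(b+1)$-barrier. If the target is not well-formed, there is a $b$-barrier.

*Proof.* Step and Reset map anchors to anchors. Answer, Test and Fail do not apply to anchors. Ask can apply only to $a_{b-1}$. Its conclusions lie in the box of all configurations $\langle\kappa_\emptyset,\emptyset,\emptyset,Q,\emptyset\rangle$, and no rule applies to an element of this box. So this box and the $b$ singletons $\{a_i\}$ form a barrier.

If Ask does not apply to $a_{b-1}$, the singletons alone form a barrier. Suppose it does apply, that is, $S+(b-1)=\mathrm{End}(S)$. Let $0=s_1<\dots<s_k$ be the elements of $S$, and put $s_{k+1}=\ell$. The set $\mathrm{End}(S)=\{s_2-1,\dots,s_{k+1}-1\}$ has $k$ elements, so the shift loses no element of $S$. Comparing the two sets in increasing order gives $s_{t+1}=s_t+b$ for all $1\le t\le k$. So the target is well-formed. ∎

**Lemma 4.5.** If the target is well-formed and $x\notin L_b(\mathcal A)$, there is a $b$-barrier.

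*Proof.* Choose $Y$ such that $\mathcal A$ accepts no tuple $(x,P_0,Y,P_i,Z)$ with $i\in[b]$ and $Z$ colourful. Put $Q_0=\overline Y$, and $Q_i=Y$ for $i>0$. Let $B_i$ be the box of all configurations with the fixed data that are bitwise below

$$\langle\kappa(i,P_i),\ \overline Y,\ Y,\ Q_i,\ \overline{P_i}\rangle.$$

The union $X$ of these boxes contains $a_0$. It contains no faulty configuration, and so it does not contain $1^{r\ell}$.

We check closure under the rules. Fail does not apply. Every other premise has a control $\kappa(i',P)$. If it lies in $B_i$, then $i'=i$ and $P=P_i$, because a track and its complement cannot both shrink.

- Step leads from $B_i$ to $B_{i+1}$ for $i<b-1$, and Reset leads to $B_0$.
- The conclusion of Ask lies in $B_0$ if $j\notin Y$, and in $B_1$ if $j\in Y$.
- A premise of Answer in $B_i$ has $j\in Q_i$, so its conclusion lies in $B_i$.
- A premise of Test in $B_i$ has complementary answer tracks, which must therefore be $\overline Y$ and $Y$. By the choice of $Y$, the set $Z$ in the conclusion misses some $P_k$. So the conclusion lies in $B_k$. ∎

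**Lemma 4.6.** If the target is well-formed and $x\in L_b(\mathcal A)$, there is no $b$-barrier.

*Proof.* Suppose $X$ is a $b$-barrier. By Lemma 4.3, we can number its boxes $B_0,\dots,B_{b-1}$ so that $a_i\in B_i$. By the same lemma, every element of $X$ with control $\kappa(i,P_i)$ lies in $B_i$.

*The barrier determines a set $Y$.* Since the target is well-formed, Ask applies to $a_{b-1}$. So for each $j\in[\ell]$ we can choose $i_j\in[b]$ with

$$\langle\kappa_\emptyset,\emptyset,\emptyset,\{j\},\emptyset\rangle\in B_{i_j}.$$

Put $Y=\{j\mid i_j>0\}$. The disjunction of the displayed configuration with $a_{i_j}$ lies in $B_{i_j}$ and is a premise of Answer. Apply Answer, then Reset, and then Step repeatedly. For every $i\in[b]$ this shows that $X$, and therefore $B_i$, contains

$$\langle\kappa(i,P_i),\ \{j\}\setminus Y,\ \{j\}\cap Y,\ \emptyset,\ \emptyset\rangle.$$

Taking the disjunction over all $j$, we obtain

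$$\langle\kappa(i,P_i),\overline Y,Y,\emptyset,\emptyset\rangle\in B_i\qquad\text{for every }i\in[b].$$

*The checker refutes $Y$.* Since $x\in L_b(\mathcal A)$, the checker accepts $(x,P_0,Y,P_i,Z)$ for some $i$ and some colourful $Z$. By Test, $\langle\kappa_\emptyset,\emptyset,\emptyset,\emptyset,Z\rangle$ lies in some box $B_k$. Its disjunction with $a_k$ also lies in $B_k$. This disjunction is faulty because $Z$ meets $P_k$, contradicting Lemma 4.3. ∎

The four lemmas together give the result of this section.

**Proposition 4.7.** Let $b\ge2$, and let $w=w(x,S,b)$ be a target for $b$. In $\mathcal R_{\mathcal A}$:

1. $w\in\mathit{IndInv}_b$ iff $w$ is well-formed and $x\in L_b(\mathcal A)$;
2. $w\in\mathit{IndInv}_{b-1}$ and $w\notin\mathit{IndInv}_{b+1}$.

## 5. The automata for $\mathit{IndInv}_b$ must be large

For a letter $a$, we write $\underline a$ for the block $a^b$. We use the estimate $\binom N{\lfloor N/2\rfloor}\ge2^{\lfloor N/2\rfloor}\ge2^{N/3}$, valid for $N\ge2$.

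### 5.1. Nondeterministic automata

Let $m\ge1$ and $b\ge2$. A *key* is a triple $(J,i,q)$, where $J\subseteq[b]$ has $\lfloor b/2\rfloor$ elements, $i\in[b]$, and $q\in[m]$. There are $N=m\beta(b)$ keys.

We use the alphabet $\{0,1,\dagger,*,\lhd,\rhd\}$. Let $\chi_J\in\{0,1\}^b$ be the characteristic word of $J$. The key $(J,i,q)$ is written as the *item*

$$\underline\dagger\ \ \chi_J\ \ \chi_{\{i\}}\ \ (\underline*)^q.$$

The *left list* of a set of keys is $\underline\lhd$ followed by the items of these keys, in some fixed order. The *right list* is the same with $\underline\rhd$. A *catalogue* is a word consisting of $\underline*$, then some left lists, and then some right lists.

**Lemma 5.1.** For every $m\ge1$ there is a checker $\mathcal A_m$ with $O(m)$ states such that, for every $b\ge2$, a catalogue belongs to $L_b(\mathcal A_m)$ iff each of its left lists shares a key with each of its right lists.

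*Proof.* Say that $Y$ *selects* two lists if it consists of exactly the first position of a left list and the first position of a later right list. Using $S$, a DFA of constant size recognizes this situation. If $Y$ does not select two lists, the checker accepts every $Z$, including the colourful set of all positions.

Otherwise the checker guesses one item in each selected list, and verifies three conditions.

1. The two items have the same number of blocks $\underline*$.
2. In both items, the $1$ of the third block is at a position in $P$.
3. $Z$ is the comparison set of their second blocks.

For the first condition it uses a counter with values in $[m]$, which goes up in the first item and down in the second. The other conditions take constantly many states.

Let the two keys be $(J,i,q)$ and $(J',i',q')$. Condition 1 says that $q=q'$. Condition 2 holds for some $P\in\{P_0,\dots,P_{b-1}\}$ iff $i=i'$. By Lemma 4.2, condition 3 holds for some colourful $Z$ iff $J=J'$. ∎

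**Theorem 5.2.** There are constants $\varepsilon>0$ and $n_0$ with the following property. For every $n\ge n_0$ there is an RTS over $\{0,1\}$, with initial configurations $1^*$ and at most $n$ transducer states, such that for every $b\ge2$ each NFA for $\mathit{IndInv}_b$ has at least
$$2^{2^{\varepsilon n\beta(b)}}$$
states.

*Proof.* The transducer of $\mathcal R_{\mathcal A_m}$ has at most $cm$ states, for an absolute constant $c$. Put $n_0=c$ and $m=\lfloor n/c\rfloor\ge n/(2c)$. Fix $b\ge2$.

Let $\mathcal H$ be the family of all sets of exactly $\lfloor N/2\rfloor$ keys. For $\mathcal F\subseteq\mathcal H$, define two words:

- $x_{\mathcal F}$ is $\underline*$ followed by the left lists of all $H\in\mathcal F$;
- $y_{\mathcal F}$ consists of the right lists of the complements of all $H\in\mathcal H\setminus\mathcal F$.

A set $H\in\mathcal H$ meets the complement of $H'\in\mathcal H$ iff $H\ne H'$. So Lemma 5.1 gives

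$$x_{\mathcal F}\,y_{\mathcal G}\in L_b(\mathcal A_m)\iff\mathcal F\subseteq\mathcal G.\tag{5.1}$$

In a well-formed target, the $r$ bits for position $j$ depend only on the letter $x[j]$, on whether $b$ divides $j$, and on bit $j$ of $b-1$. That bit is $0$ outside the first block. Hence the well-formed target of $x_{\mathcal F}y_{\mathcal G}$ factors as $s_{\mathcal F}t_{\mathcal G}$, where the first factor depends only on $\mathcal F$ and the second only on $\mathcal G$. By Proposition 4.7 and (5.1), $s_{\mathcal F}t_{\mathcal G}\in\mathit{IndInv}_b$ iff $\mathcal F\subseteq\mathcal G$.

Take an NFA for $\mathit{IndInv}_b$, and fix an accepting run on each word $s_{\mathcal F}t_{\mathcal F}$. Suppose the runs for $\mathcal F$ and $\mathcal G$ are in the same state after their first factors. Then both $s_{\mathcal F}t_{\mathcal G}$ and $s_{\mathcal G}t_{\mathcal F}$ are accepted, and so $\mathcal F=\mathcal G$. The NFA therefore has at least $2^{|\mathcal H|}$ states. Finally, $|\mathcal H|\ge2^{N/3}\ge2^{n\beta(b)/(6c)}$. ∎

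### 5.2. Deterministic automata

Determinizing the NFA of Theorem 3.2 costs a further exponential. This cost is necessary if there may be several initial configurations of the same length. The idea is to let the initial configuration point to a part of the word, at the price of one extra clause.

**Theorem 5.3.** There are constants $\varepsilon'>0$ and $n_1$ with the following property. For every $n\ge n_1$ there is an RTS over $\{0,1\}$, with at most $n_1$ states in $\mathcal I$ and at most $n$ states in $\mathcal T$, such that for every $b\ge3$ each DFA for $\mathit{IndInv}_b$ has at least
$$2^{2^{2^{\varepsilon'n\beta(b)}}}$$
states.

*Proof.* Put $k=b-1\ge2$. In this proof, blocks have length $k$, and $N=m\beta(k)$.

*The checker.* Add two letters $\Diamond$ and $\blacklozenge$. A *group* is the block $\underline\Diamond$ followed by left lists. Call a position $p$ *eligible* if $p\in S$ and $x[p]=\Diamond$. Let $x^p$ be $x$ with this letter replaced by $\blacklozenge$.

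Modify $\mathcal A_m$ so that $Y$ selects two lists only if the left one lies in a group beginning with $\blacklozenge$. Call the result $\mathcal A_m'$, and let $\mathcal R=\mathcal R_{\mathcal A'_m}$.

*The system.* Configurations of a new RTS $\mathcal R'$ have the form $(d,E,E',v)$, again with interleaved tracks. Here $v$ is a configuration of $\mathcal R$, $d=(x,S,K)$ is an additional set of data tracks, and $E,E'$ are two more tracks. We abbreviate

$$(d,p,v)=(d,\{p\},\overline{\{p\}},v),\qquad u_{d,p}=(d,p,1^{r\ell}),\qquad w_d=(d,\emptyset,[\ell],0^{r\ell}).$$

The initial configurations are the $u_{d,p}$ with $p$ eligible. For eligible $p$, let $z_p$ be the configuration $\langle\kappa(0,S),\emptyset,\emptyset,\emptyset,\emptyset\rangle$ of $\mathcal R$ with data $(x^p,S,K)$. The rules of $\mathcal R'$ are:

1. $(d,p,v)\Rightarrow(d,p,v')$ if $v\Rightarrow v'$ in $\mathcal R$;
2. $w_d\Rightarrow(d,p,z_p)$ if $p$ is eligible;
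3. $(d,E,E',v)\Rightarrow u_{d,p}$ if $p\in E\cap E'$.

The initial automaton has constant size, and the transducer has $O(m)$ states.

*Claim.* For eligible $p$, the pair $(u_{d,p},w_d)$ has a $(k+1)$-barrier in $\mathcal R'$ iff $(1^{r\ell},z_p)$ has a $k$-barrier in $\mathcal R$.

Given a $k$-barrier $X$ in $\mathcal R$, take $\{(d,p,v)\mid v\in X\}$ together with the box $B$ of all configurations whose first component is $d$ and which satisfy $p\notin E$. This union contains $w_d$ and omits $u_{d,p}$. Only rule 1 applies to its first part, and stays within it. The only conclusion that leaves $B$ is $(d,p,z_p)$, which lies in the first part.

Conversely, let $X'$ be a $(k+1)$-barrier in $\mathcal R'$. A box of $X'$ containing $w_d$ contains no configuration $(d,p,v)$. Otherwise rule 3, applied to the disjunction of the two, would put $u_{d,p}$ into $X'$. So $\{v\mid(d,p,v)\in X'\}$ is a union of $k$ boxes. It is backward closed by rule 1, contains $z_p$ by rule 2, and omits $1^{r\ell}$. This proves the claim.

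All rules preserve $d$, so a single box is a barrier between $w_d$ and any initial configuration with another first component. Let $d=(x,P_0,k-1)$. The claim and Proposition 4.7 show that $w_d$ belongs to $\mathit{IndInv}_b$ in $\mathcal R'$ iff $x^p\in L_k(\mathcal A'_m)$ for some eligible $p$.

*Counting.* Let $\mathbb G$ be the set of all subfamilies of $\mathcal H$ with exactly $\lfloor|\mathcal H|/2\rfloor$ members. For $\mathbb F\subseteq\mathbb G$, let $x_{\mathbb F}$ be $\underline*$ followed by one group for each $\mathcal F\in\mathbb F$, consisting of the left lists of the members of $\mathcal F$.

Take $x=x_{\mathbb F}\,y_{\mathcal G}$ with $\mathcal G\in\mathbb G$. As in (5.1), $w_d\in\mathit{IndInv}_b$ iff some $\mathcal F\in\mathbb F$ is contained in $\mathcal G$. Since all these families have the same size, this means $\mathcal G\in\mathbb F$.

The word $w_d$ factors as in the previous proof. So different sets $\mathbb F$ lead a DFA to different states, and the DFA has at least $2^{|\mathbb G|}$ states. For $m\ge6$ we have $N\ge24$, and hence

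$$\log_2|\mathbb G|\ge|\mathcal H|/3\ge2^{N/3-2}\ge2^{N/4}.$$

Since $\beta(k)\ge\beta(b)/3$, the theorem follows by taking $m$ proportional to $n$. ∎

**Remark 5.4.** The corollary closing Section 4 of [ERW25] is printed with a DFA, and with the top exponent $2n\log n\cdot2^{b+1}$. The theorem from which it is derived gives only an NFA, with a top exponent that grows like $4^b$ up to polynomial factors. We have compared our results with that construction. Neither stronger claim holds in general: the first fails for $b=3$ and large $n$ by Theorem 5.3, and the second fails for fixed $n\ge n_0$ and large $b$ by Theorem 5.2. This does not affect regularity or the EXPSPACE bound.

## 6. The safety check is complete for EXPSPACE, 2EXPSPACE and 3EXPSPACE

We encode computations by two nested counters. The inner counter has $\lfloor b/2\rfloor$ digits and fits into a block. It numbers the digits of the outer counter, which in turn numbers the squares of the tape.

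**Turing machines.** Fix a deterministic one-tape machine $\mathcal M$ whose head never moves left of the first square, and whose configuration stays unchanged once it has halted. Let $\Lambda$ consist of its tape symbols and of the pairs (state, tape symbol). The contents of the first $s$ squares, including the head, form a word in $\Lambda^s$.

The next such word is given by a local rule

$$\delta\colon(\Lambda\cup\{\#\})\times\Lambda\times(\Lambda\cup\{\#\})\to\Lambda,$$

where $\#$ stands for a missing neighbour. If the head leaves the $s$ squares, then no later word contains a state. For a nonempty input $z$, let $\mathrm{Init}_z\subseteq\Lambda^*$ contain the initial configuration on $z$, padded with any number of blanks.

**Tables.** Let $m\ge1$, $b\ge2$, $h=\lfloor b/2\rfloor$ and $s=2^{m2^h}$. We use the alphabet $\Gamma=\{0,1,\circ,\bullet,\#\}\cup\Lambda$, which depends only on $\mathcal M$.

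- An *index block* is a block in $(10\mid01)^+(\epsilon\mid0)$. Its $h$ pairs are the binary digits of its *index*, least significant first, with $10$ for zero and $01$ for one. It contains exactly $h$ ones.
- A *bit block* is $\underline\circ$, with value zero, or $\underline\bullet$, with value one.
- An *entry* is an index block followed by $m$ bit blocks.
- A *cell* is a block $\underline a$ with $a\in\Lambda$, followed by one or more entries. We call $a$ its *symbol*. Its bit blocks, least significant first, form its *address*.
- A *row* is $\underline\#$ followed by one or more cells.
- A *table* is a nonempty sequence of rows.

Two bit blocks are *aligned* if their entries have the same index and they have the same rank within their entries. A word is *valid* if it satisfies the following four conditions.

**(V0)** It is a table. In every cell, the first entry has index $0$, and the last entry, and no other, has index $2^h-1$. In every row, the first cell has only bits zero, and the last cell, and no other, has only bits one. The last row contains the accepting state.

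**(V1)** If an entry is not the last of its cell, then the index of the next entry is larger by one.

**(V2)** Let $e$ be a bit block in a cell that is not the last of its row. Then the next cell has a bit block aligned with $e$ that has the *correct value*. This is the opposite of the value of $e$ if all earlier bits in the cell of $e$ are one, and the value of $e$ otherwise.

**(V3)** Let $c$ be a cell, and $c'$ a cell of the next row. Then the symbol of $c'$ is obtained by applying $\delta$ to the symbols of $c$ and its neighbours, or $c$ and $c'$ contain aligned bit blocks with different values.

**Lemma 6.1.** Let $1\le|z|\le s$. Then $\mathcal M$ accepts $z$ within $s$ squares iff there is a valid word in which the symbols of the first row spell a word of $\mathrm{Init}_z$.

*Proof.* Consider a valid word. By (V0) and (V1), the indices in each cell are $0,\dots,2^h-1$, in this order. So each cell has $m2^h$ bit blocks, and two bit blocks are aligned iff they have the same rank within their cells.

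Now (V2) says that the address increases by one from each cell to the next. By (V0), the addresses in each row are $0,\dots,s-1$. The second alternative of (V3) therefore holds iff $c$ and $c'$ are in different columns. So (V3) says that each row arises from the previous one by $\delta$. If the first row is initial, the rows describe a computation on $z$ within $s$ squares, and by (V0) it accepts.

Conversely, writing down an accepting computation with these indices and addresses gives a valid word. ∎

**Lemma 6.2.** Given $m\ge1$, one can construct in time polynomial in $m$ a checker $\mathcal B_m$ such that, for every $b\ge2$, the language $L_b(\mathcal B_m)$ is the set of valid words.

*Proof.* The checker ignores $P$, and finds the block boundaries in $S$. It always verifies (V0). This takes $O(m)$ states, since the only counting needed is that of the bit blocks of an entry. The index $2^h-1$ is recognized by having no digit zero.

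The set $Y$ selects an instance of one of the other conditions:

- of (V1), if it consists of the first position of an entry that is not last in its cell;
- of (V2), if it consists of the first position of a bit block whose cell is not last in its row;
- of (V3), if it consists of the first positions of two cells in consecutive rows.

On tables, a DFA of constant size distinguishes these cases from each other and from all remaining sets $Y$. For the remaining sets the checker verifies nothing more, and accepts every $Z$.

For an instance of (V1), let $t$ be the index of the selected entry. By (V0), $t<2^h-1$. While reading its index block, the checker uses a carry bit to compute the index block of $t+1$. It requires $Z$ to be the comparison set of the computed block, placed at the position of the selected one, and the next index block. By Lemma 4.2, this set is colourful iff the next index is $t+1$.

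For an instance of (V2), the checker guesses a bit block in the next cell. It verifies that this block has the correct value, and uses a counter with $m$ values to verify that the two ranks agree. It requires $Z$ to be the comparison set of the index blocks of the two entries. By Lemma 4.2, it accepts for some colourful $Z$ iff the instance holds.

For an instance of (V3), the checker guesses one of the two alternatives. It verifies the first by remembering three symbols, and then accepts every $Z$. For the second, it guesses bit blocks with different values in $c$ and $c'$, and checks their alignment as for (V2).

Thus $x\in L_b(\mathcal B_m)$ iff $x$ satisfies (V0) and every instance of (V1)–(V3). The checker has $O(m^2)$ states and does not depend on $b$. ∎

**Theorem 6.3.** The safety check is

1. 3EXPSPACE-complete if $b$ is given in binary;
2. 2EXPSPACE-complete if $b$ is given in unary;
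3. EXPSPACE-complete for every fixed $b\ge2$.

Hardness holds for systems over $\{0,1\}$ with initial configurations $1^*$. In each of the cases 1 and 2, it holds for a fixed RTS.

*Proof.* Membership is Corollary 3.3. For hardness we use the RTS $\mathcal R_{\mathcal B_m}$.

Given a word $x$ and a set $S$, list the letters of $x$ at the positions in $S$. Cut this list before its second $\#$, if there is one, and keep only the letters of $\Lambda$. Call the result the *opening* of $(x,S)$. If $x$ is a table and $S=P_0$, the opening spells the symbols of the first row.

Let $\mathcal U_{z,b}$ accept exactly the targets $w(x,S,b)$ whose opening lies in $\mathrm{Init}_z$, whether well-formed or not. This NFA checks the opening, checks that $0\in S$, and checks that the track $K$ represents $b-1$. The remaining tracks are determined position by position. So $\mathcal U_{z,b}$ can be built in time polynomial in $|z|$ and $\log b$. It does not have to check the length of the blocks, since Proposition 4.7 takes care of that.

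By Proposition 4.7 and Lemmas 6.1 and 6.2, for $1\le|z|\le s$ we have

$$\mathit{IndInv}_b\cap L(\mathcal U_{z,b})\ne\emptyset\iff\mathcal M\text{ accepts }z\text{ within }s=2^{m2^{\lfloor b/2\rfloor}}\text{ squares}.$$

In each case, let $\mathcal M$ decide a complete language of the class in question. Let $p=p(|z|)\ge|z|$ be the polynomial in its space bound.

1. For space $2^{2^{2^p}}$, take $m=1$ and $b=2^{p+1}$.
2. For space $2^{2^p}$, take $m=1$ and $b=2p$.
3. For space $2^p$, take $m=p$ and the given $b$.

In each case $s$ is at least the space bound, and the instance can be computed in polynomial time. In cases 1 and 2, the RTS does not depend on $z$. Since the three classes are closed under complement, the theorem follows. ∎

The least number of clauses that proves a property is proposed in [ERW25] as a measure of how complicated the proof is. This number is hard to determine even when it is known up to one.

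**Corollary 6.4.** All hardness results of Theorem 6.3 hold under the promise that the least $k$ with $\mathit{IndInv}_k\cap L(\mathcal U)=\emptyset$ is $b$ or $b+1$. In particular, they hold for systems that are known to be safe.

*Proof.* The language of $\mathcal U_{z,b}$ is a nonempty set of targets for $b$. By Proposition 4.7(2), it is contained in $\mathit{IndInv}_{b-1}$ and disjoint from $\mathit{IndInv}_{b+1}$. ∎

## 7. Conclusion

For every $b\ge2$ and all sufficiently large transducers, we have determined the worst-case size of nondeterministic automata for $\mathit{IndInv}_b$, up to a constant factor in the top exponent. Together with the PSPACE-completeness result of [ERW25] for $b=1$, Theorem 6.3 gives the complexity of the safety check for every fixed $b\ge1$ and for both encodings of a variable $b$.

Two questions remain. First, the proof of Theorem 5.3 spends one clause on the choice of an initial configuration, and we do not know whether its additional exponential is needed for $b=2$. Second, our hard instances become easy to verify with one more clause. It would be useful to know whether the problem gets easier with a wider gap, for example when one only has to distinguish systems that $b$ clauses prove safe from systems that are unsafe.
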